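# A Global Newton-Type Method for Generalized Equations and Its Optimal Average Cost

Claude

*Autonomous unpublished manuscript*

We study inclusions $y\in f(x)+F(x)$, with $f$ smooth, on a compact subset of a Riemannian manifold. We assume neither metric regularity nor a good starting point. The Josephy–Newton method is modified so that each iterate is an inexact Newton step from all earlier iterates. Suppose that the graph of $F$ is made of Lipschitz pieces whose dimension is that of the target space, as for maximal monotone mappings with bounded domain. Then every selection of steps of length at least $\varepsilon$ locates all solutions to accuracy $\varepsilon$ with at most $\#S(y)\log_2\log_2(1/\varepsilon)+W(y)$ linearizations. Here $\#S(y)$ is the number of solutions, and $W$ is independent of $\varepsilon$ and integrable on bounded sets. The leading term is optimal, and no such bound holds for general graphs of larger dimension. The result extends to infinite dimension under compactness and Fredholm-type assumptions. For maximal monotone $F$ with bounded domain in $\mathbb R^n$, $n$ fixed, we also show that the optimal average number of resolvent evaluations for one $\varepsilon$-solution has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

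*Keywords:* Generalized equation, Riemannian manifold, Newton's method, global convergence, average complexity, quantitative differentiation.

## 1. Introduction

Our aim is to compute the whole solution set $S(y)$ of the inclusion

$$y\in f(x)+F(x). \tag{1}$$

The unknown ranges over a compact subset $X$ of a Riemannian manifold $\mathcal M$, the map $f:\mathcal M\to\mathbb R^n$ is of class $C^2$, and $F:X\rightrightarrows\mathbb R^n$ has closed graph. Infinite dimensional problems are admitted from Section 2 on.

Problem (1) includes nonlinear equations, variational inequalities and the search for singularities of vector fields. Adly, Ngai and Vu [1] treated it by the Josephy–Newton scheme associated with a retraction $R$:

$$y\in f(x_j)+\mathscr Df(x_j)(v_j)+F(R_{x_j}(v_j)),\qquad x_{j+1}=R_{x_j}(v_j). \tag{2}$$

Under metric regularity, they proved that some sequence (2) converges quadratically if $x_0$ is near a solution or passes a Kantorovich test. They also asked about infinite dimensional manifolds. See [6] for the theory in linear spaces, [18] for inexact steps, [24] for equations on Banach manifolds, and [17] for local convergence under error bounds. Globalizations by path or line search [2, 21] obtain their fast rates from regularity assumptions.

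For tame data, regularity holds for almost every $y$ [8, 15]. For a general maximal monotone $F$, it may fail at every solution for a whole interval of values $y$ (Example 2.5). Moreover, the worst-case cost of fixed point problems grows like a power of $1/\varepsilon$ [13]. We show that Newton's rate can nevertheless be obtained globally, with an overhead of bounded mean.

Let $f_x(x')=f(x)+\mathscr Df(x)(R_x^{-1}x')$ be the linearization at $x$, and let $L$ satisfy $\|f(x')-f_x(x')\|\le Ld(x,x')^2$. Starting from any $x_0\in X$, we choose

$$x_j\in U_j:=\big\{x\in X:\ \operatorname{dist}\big(y,f_{x_i}(x)+F(x)\big)\le Ld(x_i,x)^2\ \text{ for all } i<j\big\}. \tag{3}$$

The *length* of this step is $r_j=\min_{i<j}d(x_i,x_j)$. Steps of length at least $\varepsilon$ are taken, in any manner, for as long as one exists. Since $S(y)\subset U_j$, every solution ends up within $\varepsilon$ of an iterate.

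Suppose that $\mathrm{Gr}(F)$ is made of Lipschitz pieces of dimension $n$, and let $\Omega$ be a bounded set of right-hand sides. Our main result is that the number of iterates is at most

$$\#S(y)\,\log_2\log_2(1/\varepsilon)+W(y),\qquad \int_\Omega W(y)\,dy<\infty. \tag{4}$$

The first term is the cost of one quadratically convergent sequence per solution. The overhead $W$ is independent of $\varepsilon$, of $x_0$ and of the selection. Its integral is bounded uniformly over all maximal monotone $F$ with domain in a given compact convex set.

Several ingredients have a history. Exclusion by all previous evaluations is familiar in global optimization [3], and interval Newton methods [19] also enclose all solutions. Global Newton methods for smooth equations with generic data appear in [14]. The closest complexity result that we know is that of Novak, Ritter and Woźniakowski [20], who obtained an average cost of order $\log\log(1/\varepsilon)$ for one zero of a random smooth function of one variable. Our main tool is the square function estimate of Dorronsoro [7], used in the spirit of Jones [16]. To our knowledge, (4) is new even for variational inequalities over general convex bodies.

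Section 2 gives the assumptions and examples. Section 3 proves an error bound that replaces metric regularity, and Section 4 derives (4). Section 5 estimates the cost of the subproblems when $F$ is maximal monotone. Section 6 contains the lower bounds.

## 2. Notions and standing assumptions

**Setting.** Let $(X,d)$ be a totally bounded metric space and $Y$ a normed space. Let $f:X\to Y$, $F:X\rightrightarrows Y$ and $\Phi=f+F$. We write

$$S(y)=\Phi^{-1}(y),\qquad \operatorname{res}_y(x)=\operatorname{dist}(y,\Phi(x)).$$

An *$\varepsilon$-solution* is a point with residual at most $\varepsilon$. An *$\varepsilon$-list* is a finite set of $\varepsilon$-solutions such that every solution is within $\varepsilon$ of one of them. By $\mathcal P(r)$ we denote the largest number of points of $X$ with mutual distances at least $r$.

The right-hand side varies in a bounded Borel subset $\Omega$ of a subspace $E\subset Y$ of finite dimension $q\ge1$. We identify $E$ with Euclidean $\mathbb R^q$ and integrate with respect to Lebesgue measure.

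**Linearization.** We use a point-based approximation, in the spirit of [22].

**Assumption 2.1.** There are $L>0$ and maps $f_x:X\to Y$ such that $\|f(x')-f_x(x')\|\le Ld(x,x')^2$ for all $x,x'\in X$.

This holds in the setting of the introduction. By compactness there is $r>0$ such that the local inverse $R_x^{-1}(x')$ exists and has norm at most $2d(x,x')$ when $d(x,x')<r$. For such pairs, apply Taylor's formula to $f\circ R_x$. For the other pairs, put $f_x(x')=f(x)$ and enlarge $L$.

**Rectifiability.** The next assumption concerns the size of the graph. It does not require $\Phi$ to be open or locally injective anywhere.

**Assumption 2.2.** There are $\Lambda,\bar\delta>0$ and $\Lambda$-Lipschitz maps $\xi_a:[0,1]^q\to X$, $G_a:[0,1]^q\to E$, for $a=1,\dots,V$, such that:

(R1) $G_a(p)\in\Phi(\xi_a(p))$ for all $a$ and $p$;

(R2) if $y\in\Omega$ and $\operatorname{res}_y(x)<\delta\le\bar\delta$, then $d(x,\xi_a(p))\le\Lambda\delta$ and $|G_a(p)-y|\le\Lambda\delta$ for some $a$ and $p$.

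If $y\in\Omega$ and $\operatorname{res}_y(x)=0$, letting $\delta\to0$ gives $x=\xi_a(p)$ with $G_a(p)=y$. In particular $x\in S(y)$. The area formula then yields

$$\int_\Omega\#S(y)\,dy\le V\Lambda^q. \tag{5}$$

**Proposition 2.3.** *Assumption 2.2 holds in each of the following cases.*

*(a) $Y=E=\mathbb R^n$, $f$ is Lipschitz, and every bounded part of $\mathrm{Gr}(F)$ is covered by finitely many Lipschitz images of $[0,1]^n$ lying in $\mathrm{Gr}(F)$.*

*(b) $Y$ is a Hilbert space, $X$ is a closed convex subset of $\overline{\mathbb B}(0,K)$, and $d(x,x')\le K\|x-x'\|$. The mapping $F$ is maximal monotone in $Y$, with domain in $X$. The map $f$ is $K$-Lipschitz in norm and satisfies*

$$\langle f(x)-f(x'),x-x'\rangle\ge\mu\|x-x'\|^2-\lambda\|P(x-x')\|^2, \tag{6}$$

*where $\mu>0$, $\lambda\ge0$ and $P$ is the orthogonal projection onto $E$. In this case $V,\Lambda,\bar\delta$ depend only on $q,K,\mu,\lambda,\Omega$.*

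*(c) $X$ lies in a Banach manifold with distance $d_{\mathcal M}$, and $d\le Kd_{\mathcal M}$. With respect to $d_{\mathcal M}$, the following two conditions hold.*

- *Every sequence $(x_i,y_i)\in\mathrm{Gr}(\Phi)$ with $\operatorname{dist}(y_i,\Omega)\to0$ has a subsequence converging in $\mathrm{Gr}(\Phi)$.*
- *For each $(\bar x,\bar y)\in\mathrm{Gr}(\Phi)$ with $\bar y\in\overline\Omega$, there is an $E$-valued Lipschitz map $\pi$ near $\bar x$, with $\pi(\bar x)=0$, such that $(\Phi+\pi)^{-1}$ has a single-valued Lipschitz localization around $(\bar y,\bar x)$.*

**Proof.** (a) The set of $(x,z)\in\mathrm{Gr}(F)$ with $\operatorname{dist}(f(x)+z,\Omega)\le1$ is bounded. Cover it by images of Lipschitz maps $(\xi_a,z_a)$, and put $G_a=f\circ\xi_a+z_a$.

(b) Put $\pi=\lambda P$. For $z\in Y$ and small $\tau>0$, the map

$$x\mapsto(I+\tau F)^{-1}\big(x-\tau(f(x)+\pi(x)-z)\big) \tag{7}$$

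is a contraction of $X$ in norm. Hence $\Xi=(\Phi+\pi)^{-1}$ is defined on all of $Y$. By (6) it is single-valued and $1/\mu$-Lipschitz. For $p\in E$ set

$$\xi(p)=\Xi(p),\qquad G(p)=p-\pi(\xi(p)). \tag{8}$$

Then (R1) holds. Let $y\in\Omega$ and $y'\in\Phi(x)$ with $\|y'-y\|<\delta$. The point $p=y+\pi(x)$ lies in a fixed cube of $E$, and $x=\Xi(y'+\pi(x))$. Thus $\|x-\xi(p)\|\le\delta/\mu$. Since $G(p)-y=\pi(x)-\pi(\xi(p))$, we get (R2) after rescaling the cube.

(c) Use (8), with $\Xi$ the localization, on a small cube of $E$ centered at $\bar y$. The same computation gives (R2) when $(x,y')$ is near $(\bar x,\bar y)$ and $\delta$ is small. By the first condition, finitely many of these neighborhoods cover the part of the graph over $\overline\Omega$. By the same condition, they also cover the part over a sufficiently small neighborhood of $\Omega$. $\square$

**Remark 2.4.** In finite dimension, (6) holds for every Lipschitz $f$ with $E=Y$. Case (a) includes closed semialgebraic graphs of dimension at most $n$, by the Yomdin–Gromov parametrization [5].

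Case (a) also includes the normal cone $F=N_D$ of any compact set $D\subset\mathbb R^n$ of reach at least $\tau>0$. By [10, Theorem 4.8], the projection $\Pi$ onto $D$ is Lipschitz within distance $\tau/2$ of $D$. Moreover, $p\mapsto(\Pi p,\,4\rho\tau^{-1}(p-\Pi p))$ maps the closed $\tau/4$-neighborhood of $D$ onto $\{(x,z)\in\mathrm{Gr}(N_D):|z|\le\rho\}$. It remains to cover that neighborhood by small cubes. Taking $D$ inside an embedded manifold covers variational inequalities on that manifold.

**Example 2.5 (no regular solution).** Choose a measurable $A\subset[-1,1]$ of measure greater than $1$ such that $A$ and its complement have positive measure in every subinterval. Put

$$g(x)=\int_{-1}^x(2\cdot\mathbf 1_A-1),\qquad f(x)=-x,\qquad F(x)=x+g(x)+N_{[-1,1]}(x).$$

Then $F$ is maximal monotone. For $0<y<g(1)$, solutions exist and lie in $(-1,1)$, where $\Phi=g$. Since $g$ is monotone on no interval, its local extrema are dense. So $\Phi$ is metrically regular at none of these solutions.

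**Example 2.6 (stationary flows).** Let $Y$ be the space of divergence-free fields in $H^1_0(O)^3$, where $O\subset\mathbb R^3$ is a bounded domain, with $\|u\|=\|\nabla u\|_{L^2}$. For a viscosity $\eta>0$ and a force $g\in Y$, put

$$\langle f(u),v\rangle=\eta\langle u,v\rangle+b(u,u,v)-\langle g,v\rangle,\qquad b(u,w,v)=\int_O(u\cdot\nabla)w\cdot v.$$

Let $\psi$ be convex and lower semicontinuous, with $\psi\ge\psi(0)=0$. This includes Bingham fluids.

Take for $X$ a closed ball about $0$ of radius $\rho>\sup_{y\in\Omega}\|g+y\|/\eta$, and let $F=\partial(\psi+\iota_X)$, where $\iota_X$ is the indicator function. Testing with $u$ shows that adding $\iota_X$ does not change the solutions. Let $d$ be the $L^4$ distance, for which $X$ is compact.

Since $|b(w,w,v)|=|b(w,v,w)|\le\|w\|_{L^4}^2\|v\|$, Assumption 2.1 holds for the usual linearization with $L=1$. The left side of (6) is at least $\eta\|w\|^2-\rho\|w\|_{L^4}^2$, where $w=x-x'$. By compactness of the embedding in $L^4$, (6) holds when $E$ is spanned by sufficiently many initial vectors of an orthonormal basis. Such finite dimensional reductions are classical for the Navier–Stokes equations; see [11].

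**Dyadic cubes.** We denote by $\mathcal D_m$, $m\ge0$, the family of closed dyadic cubes of side $2^{-m}$, and call $m$ their level. A cube $Q$ has center $p_Q$ and volume $|Q|$. The concentric cube with three times its side is $3Q$.

## 3. A substitute for the metric regularity property

We prove an almost linear error bound whose constants do not depend on $y$. The price is a set of exceptional points, each of which matters only in one range of scales. Put

$$\kappa=q+2,\qquad\gamma=2\kappa+1,\qquad\delta_k=2^{-k^\gamma}.$$

**Proposition 3.1 (error bound with exceptional points).** *Under Assumption 2.2 there are constants $k_0,C$, depending only on $q,V,\Lambda,\bar\delta$, Borel functions $B_k$ and sets $Z_k(y)\subset X$ such that, for $k\ge k_0$,*

$$\#Z_k(y)\le B_k(y),\qquad\int_\Omega B_k\le Ck^{-2},$$

*and for all $y\in\Omega$ and $x\in X$,*

$$\operatorname{res}_y(x)<\delta_{k+4}\ \Longrightarrow\ \operatorname{dist}\big(x,S(y)\cup Z_k(y)\big)<\delta_k. \tag{9}$$

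The proof rests on two lemmas about a $\Lambda$-Lipschitz map $G:\mathbb R^q\to\mathbb R^q$. For a cube $Q$ of side $s$, let $A_Q$ be the best affine approximation of $G$ in $L^2(3Q)$, and set

$$\beta(Q)=s^{-1}\sup_{3Q}|G-A_Q|.$$

The projection onto affine maps preserves constants and is bounded in the supremum norm. Hence $\|DA_Q\|$ and $\beta(Q)$ are bounded in terms of $q$ and $\Lambda$. The first lemma is a known consequence of [7], and we include its short proof.

**Lemma 3.2.** *The sum of $\beta(Q)^\kappa|Q|$ over all dyadic cubes $Q\subset[-\rho,\rho]^q$, of all levels, is at most $C(q,\Lambda,\rho)$.*

**Proof.** Since $G-A_Q$ is $C$-Lipschitz,

$$\beta(Q)^{\kappa}|Q|\le Cs^{-2}\int_{3Q}|G-A_Q|^2. \tag{10}$$

Subtracting $G(0)$ and applying a cutoff, we may assume that $G$ has compact support and $\|DG\|_{L^2}\le C$. Let $G_s$ be obtained by restricting the Fourier transform of $G$ to $|\omega|\le1/s$. For each $p\in Q$, the minimality of $A_Q$ gives

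$$\int_{3Q}|G-A_Q|^2\le\int_{[-2s,2s]^q}|G(p+v)-G_s(p)-DG_s(p)v|^2\,dv.$$

Average over $p\in Q$, sum over the cubes of side $s$, and apply Plancherel's theorem in $p$. With (10), this yields

$$\sum_{Q\text{ of side }s}\beta(Q)^\kappa|Q|\le C\int|\widehat G(\omega)|^2\min\{s^2|\omega|^4,s^{-2}\}\,d\omega.$$

The sum over dyadic $s$ is at most $C\int|\omega|^2|\widehat G|^2\le C$. $\square$

**Lemma 3.3.** *If $Q$ has side $s$ and $0<\tau\le s$, then the set $\{y:0<\operatorname{dist}(y,G(Q))\le\tau\}$ has measure at most $C(q,\Lambda)\,(\beta(Q)+\tau/s)\,|Q|$.*

**Proof.** Put $D=A_Q(Q)$ and $\beta=\beta(Q)$. A point $y$ of the set is within $\beta s+\tau$ of $D$. Suppose that it is farther than $\beta s+\tau$ from $\partial D$. Then $A_Q$ is invertible and $\overline{\mathbb B}(y,\beta s)\subset D$. The map

$$p\mapsto A_Q^{-1}\big(y-G(p)+A_Q(p)\big)$$

therefore sends $Q$ into itself. Brouwer's theorem gives $y\in G(Q)$, a contradiction.

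So the set lies within $\beta s+\tau$ of $\partial D$. This boundary has diameter at most $Cs$ and is contained in at most $2q$ hyperplanes, which gives the bound. $\square$

**Proof of Proposition 3.1.** Extend each $G_a$ to $\mathbb R^q$ by composing it with the projection onto $[0,1]^q$. All cubes below lie in $[0,1]^q$.

The interval $[(k+1)^\gamma,(k+2)^\gamma)$ contains at least $k^{2\kappa}$ integers. By Lemma 3.2, one of them, $m_k$, satisfies $\sum_a\sum_{Q\in\mathcal D_{m_k}}\beta_a(Q)^\kappa|Q|\le Ck^{-2\kappa}$. Hölder's inequality gives

$$\sum_a\sum_{Q\in\mathcal D_{m_k}}\beta_a(Q)|Q|\le Ck^{-2}.$$

Let $B_k(y)$ be the number of pairs $(a,Q)$ with $Q\in\mathcal D_{m_k}$ and $0<\operatorname{dist}(y,G_a(Q))\le\delta_{k+3}$. Let $Z_k(y)$ consist of the corresponding points $\xi_a(p_Q)$. Since $2^{m_k}\delta_{k+3}\le2^{-k}$, Lemma 3.3 gives $\int B_k\le Ck^{-2}$.

Choose $k_0$ so that, for $k\ge k_0$,

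$$\delta_{k+4}\le\bar\delta,\qquad\Lambda\delta_{k+4}\le\delta_{k+3},\qquad\Lambda\delta_{k+4}+\Lambda\sqrt q\,\delta_{k+1}<\delta_k.$$

Let $\operatorname{res}_y(x)<\delta_{k+4}$. Take $a,p$ from (R2) and a cube $Q\in\mathcal D_{m_k}$ containing $p$. Then $\operatorname{dist}(y,G_a(Q))\le\delta_{k+3}$, and every point of $\xi_a(Q)$ is at distance less than $\delta_k$ from $x$. If $y\in G_a(Q)$, then $\xi_a(Q)$ contains a solution by (R1). Otherwise it contains a point of $Z_k(y)$. $\square$

## 4. Convergence of the Newton-type algorithm

For a finite or infinite sequence $(x_j)$ in $X$, put $r_0=\infty$ and $r_j=\min_{i<j}d(x_i,x_j)$. Given $L'\ge1$, call the sequence *admissible for $y$* if

$$\operatorname{res}_y(x_j)\le L'r_j^2\log_2(2+1/r_j)\qquad\text{whenever }0<r_j<\infty. \tag{11}$$

Assumption 2.1 gives

$$S(y)\subset U_j\subset\big\{x:\operatorname{res}_y(x)\le2L\min_{i<j}d(x_i,x)^2\big\}. \tag{12}$$

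Hence every sequence generated by (3) is admissible. The logarithm in (11) will be useful in Section 5.

**Theorem 4.1 (number of steps).** *Under Assumption 2.2 there is a Borel function $W:\Omega\to[0,\infty]$ such that, for every $y\in\Omega$, every sequence admissible for $y$ and every $0<\varepsilon<1/2$,*

$$\#\{j:r_j\ge\varepsilon\}\le\#S(y)\log_2\log_2(1/\varepsilon)+W(y). \tag{13}$$

*Moreover $W=\mathcal P(r_*)+W_0$ with $\int_\Omega W_0\le C$, where $r_*>0$ and $C$ depend only on $q,V,\Lambda,\bar\delta,L'$.*

**Proof.** Put $t_j=\log_2(1/r_j)$ and $r_*=2^{-t_*}$, where $t_*\ge4$ is a large constant. The iterates with $r_j>r_*$ are $r_*$-separated, so there are at most $\mathcal P(r_*)$ of them.

Consider an index with $\varepsilon\le r_j\le r_*$. By (11), $\operatorname{res}_y(x_j)\le L'(t_j+2)2^{-2t_j}$. Let $k(j)$ be the largest integer $k$ for which this bound is less than $\delta_{k+4}$. Maximality and the mean value theorem give

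$$k(j)^\gamma\ge2t_j-Ct_j^{1-1/\gamma}. \tag{14}$$

If $t_*$ is large, then $k(j)\ge k_0$ and $\delta_{k(j)}<r_j/2$. By (9), we can assign to $j$ a point $z_j\in S(y)\cup Z_{k(j)}(y)$ with $d(x_j,z_j)<\delta_{k(j)}$.

*Exceptional points.* Suppose that $i<j$, $k(i)=k(j)$ and $z_i=z_j$. Then $r_j\le d(x_i,x_j)<2\delta_{k(j)}<r_j$, which is impossible. Hence the number of indices with $z_j\notin S(y)$ is at most

$$W_0(y):=\sum_{k\ge k_0}B_k(y).$$

Proposition 3.1 gives $\int_\Omega W_0\le C$.

*Solutions.* Suppose that $i<j$ and $z_i=z_j\in S(y)$. Then $r_j<\delta_{k(i)}+r_j/2$, so $r_j<2\delta_{k(i)}$. By (14),

$$t_j\ge2t_i\big(1-C't_i^{-1/\gamma}\big).$$

Let $j_1<\dots<j_\ell$ be indices assigned to the same solution. If $t_*$ is large, the numbers $t_{j_1},t_{j_2},\dots$ grow at least by the factor $3/2$. Increasing $t_*$ once more, the product of the factors $1-C't_{j_i}^{-1/\gamma}$ is then at least $1/2$. Therefore

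$$\log_2(1/\varepsilon)\ge t_{j_\ell}\ge2^{\ell-2}t_*\ge2^\ell.$$

Thus each solution receives at most $\log_2\log_2(1/\varepsilon)$ indices. Adding the three counts proves (13). $\square$

**Theorem 4.2 (global convergence).** *Let Assumptions 2.1 and 2.2 hold, let $x_0\in X$ be arbitrary, and let $W$ be given by Theorem 4.1 with $L'=\max\{1,2L\}$. For almost every $y\in\Omega$, both $\nu=\#S(y)$ and $W(y)$ are finite. For each such $y$ the following hold.*

*(i) Let $\varepsilon<\min\{1/2,1/L\}$, and take steps (3) of length at least $\varepsilon$ for as long as possible. The process stops with at most $\nu\log_2\log_2(1/\varepsilon)+W(y)$ iterates. If $U$ is the final set, choosing one point from each nonempty set $U\cap\mathbb B(x_i,\varepsilon)$ gives a $2\varepsilon$-list.*

*(ii) Suppose instead that each step has at least half the supremum of the available lengths. If $\nu=0$, then $U_j$ is empty for some $j\le W(y)$. If $\nu\ge1$, then for all large $j$ the Hausdorff distance between $U_j$ and $S(y)$ is at most*

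$$\varepsilon_j=2^{-2^{(j-W(y))/\nu}}.$$

**Proof.** Finiteness follows from (5) and Theorem 4.1.

(i) The count is (13). When the process stops, the balls $\mathbb B(x_i,\varepsilon)$ cover $U$. By (12), $U$ contains $S(y)$ and its points have residual at most $2L\varepsilon^2\le2\varepsilon$.

(ii) A step of length zero has zero residual, so it is a solution. Thus if $\nu=0$ all lengths are positive, and (13) allows at most $W(y)$ iterates.

Let $\nu\ge1$ and $j>W(y)$. The supremum $\bar r_j$ of the lengths available in $U_j$ is nonincreasing in $j$. If $\bar r_j\ge2\varepsilon_j$, then $r_0,\dots,r_j\ge\varepsilon_j$, and (13) gives $j+1\le j$. Hence $\bar r_j<2\varepsilon_j$, and the residual is at most $8L\varepsilon_j^2$ on $U_j$.

Since $W(y)<\infty$, the sets $Z_k(y)$ are empty for large $k$. By (9), every point of $U_j$ is then within $\varepsilon_j^{2-o(1)}$ of $S(y)$. $\square$

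**Remark 4.3.** If $y$ is uniformly distributed in a ball of radius $\varsigma$ contained in $\Omega$, the mean overhead is at most $\mathcal P(r_*)+C\varsigma^{-q}$. In case (b) of Proposition 2.3, this bound is independent of $F$. In Example 2.6 one may add to $\psi$ the indicator of any closed subspace, so a single bound serves for all conforming Galerkin approximations.

If $\mathrm{Gr}(F)$ is made of Lipschitz pieces of dimension $n+l$, one may append $l$ smooth scalar equations to (1). Case (a) then applies, and the method computes almost every slice of the solution set.

## 5. Cost of the subproblems

Choosing a point of $U_j$ is in general a nonconvex problem. When $F$ is maximal monotone, the bound (13) can be kept while solving only monotone subproblems. In this section $\varepsilon$ is sufficiently small, and constants are independent of $F$, $y$ and $\varepsilon$.

**Theorem 5.1 (all solutions).** *In case (b) of Proposition 2.3, suppose that $X$ has nonempty interior, that $f$ is $C^1$, and that Assumption 2.1 holds for $f_x(x')=f(x)+Df(x)(x'-x)$. Then an $\varepsilon$-list can be computed with at most $\#S(y)\log_2\log_2(1/\varepsilon)+W(y)$ evaluations of $(f,Df)$, where $\int_\Omega W\le C$. The mapping $F$ is accessed only by solving inclusions $0\in M(x)+F(x)$ with $M$ affine and strongly monotone. The integral over $\Omega$ of their number is at most $C\log(1/\varepsilon)$.*

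**Proof.** We use $\xi$ and $G$ from (8). Every solution is of the form $\xi(p)$, with $G(p)=y$ and $p$ in a fixed cube of $E$. Cover that cube by dyadic cubes of a small side $s_0$. Each cube $Q$ of side $s$ that we examine will carry a point $u_Q$ with

$$\operatorname{dist}\big(p_Q,\Phi(u_Q)+\lambda Pu_Q\big)\le s. \tag{15}$$

This implies $\|u_Q-\xi(p_Q)\|\le s/\mu$. For the initial cubes, a bounded number of iterations of (7) provides such points.

Discard $Q$ if $|p_Q-\lambda Pu_Q-y|>C_1s$. For $C_1$ large, no cube meeting $G^{-1}(y)$ is discarded. A surviving cube satisfies $|G(p_Q)-y|\le Cs$ and $\operatorname{res}_y(u_Q)\le Cs$.

We keep a stock of linearization points. Put $c=(8L)^{-1/2}$. If $Q$ survives and no stored point is within distance $c\sqrt s$ of $u_Q$, we evaluate $(f,Df)$ at $u_Q$ and store it. In either case there is now a stored point $x_i$ with $d(x_i,u_Q)\le c\sqrt s$. For each child $Q'$ of $Q$, let $u_{Q'}$ solve

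$$p_{Q'}\in f_{x_i}(u)+\lambda Pu+F(u).$$

Differentiating (6) shows that $f_{x_i}+\lambda P$ is strongly monotone with modulus $\mu$. Hence

$$\|u_{Q'}-\xi(p_{Q'})\|\le(L/\mu)\,d(x_i,\xi(p_{Q'}))^2\le Cs.$$

It follows that $d(x_i,u_{Q'})\le c\sqrt s+Cs\le2c\sqrt s$ if $s_0$ is small. The linearization error at $u_{Q'}$ is therefore at most $4Lc^2s=s/2$, which is (15) for $Q'$.

Stop at the first level where $Cs\le\varepsilon$. The points $u_Q$ of the surviving cubes form an $\varepsilon$-list. A cube survives only for $y$ in a set of measure at most $C|Q|$, so each level contributes at most $C$ to the integrated number of subproblems.

Finally, a newly stored point has $r_j\ge c\sqrt s\ge\varepsilon$ and residual at most $Cs\le C'r_j^2$. The stored points thus form an admissible sequence, and Theorem 4.1 applies. $\square$

If one solution is enough, the resolvent alone gives an average cost below that of any linearly convergent rate. Let $X=\Omega=[-1,1]^n$. Denote by $\mathcal C(n,K)$ the class of pairs $(f,F)$ such that $F$ is maximal monotone with domain in $X$, and $|f|$, $\|Df\|$ and the Lipschitz constant of $Df$ are at most $K$.

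**Theorem 5.2 (one solution).** *There is a deterministic algorithm that finds an $\varepsilon$-solution for every $(f,F)\in\mathcal C(n,K)$ and every $y\in\Omega$, accessing $F$ only through $J=(I+F)^{-1}$. On average over $y$, it evaluates $J$ at most*

$$C\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$

*times. It evaluates $(f,Df)$ at most $\#S(y)\log_2\log_2(1/\varepsilon)+W(y)$ times, with $\int_\Omega W\le C$. Here $C=C(n,K)$.*

The algorithm follows a homotopy through refining grids and accelerates it by Newton steps. These ideas come from Eaves and Saigal [9] and from Saigal and Todd [23]. We use Browder's theorem [4]: if $B$ is a closed ball of $\mathbb R^n$ and $\Psi:B\times[t_0,t_1]\to B$ is continuous, then $\{(p,t):\Psi(p,t)=p\}$ contains a connected set meeting both $t=t_0$ and $t=t_1$.

**Proof.** Put $G(p)=f(Jp)+p-Jp$. This map is $(K+1)$-Lipschitz and $G(p)\in\Phi(Jp)$. Also $|G(p)-p|+|y|\le\rho:=K+2\sqrt n$.

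To *evaluate $G(p)$ to accuracy $\alpha$*, compute $x=Jp$. If some stored point $x_i$ satisfies $K|x-x_i|^2\le\alpha$, use $f_{x_i}(x)$ in place of $f(x)$. Otherwise evaluate $(f,Df)$ at $x$ and store $x$.

*The algorithm.* Let $T$ be the least integer with $((K+1)\sqrt n+2)2^{-T}\le\varepsilon$. With $\kappa=n+2$, put

$$h_m=1+\Big\lfloor\frac{\log_2(m+1)}{6\kappa}\Big\rfloor,\qquad\theta_m=2^{-h_m}.$$

Queue the cubes of level $0$ that meet $\overline{\mathbb B}(0,\rho)$. Repeatedly take an untreated queued cube $Q$ of largest level $m$. Write $s=2^{-m}$ and $\theta=\theta_m$, and treat $Q$ as follows.

1. Evaluate $G$ to accuracy $\theta^3s$ at the $3^n$ vertices of the children of $Q$. We say that $Q$ *passes* if $y$ is within $\theta^3s$ of the convex hull of the computed values. If it does not pass, do nothing more.
2. If $m=T$, stop and return $Jv$ for a vertex $v$ of $Q$.
3. Queue all cubes that meet $Q$ and whose level differs from $m$ by at most one.
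4. Let $\tilde A$ be the affine map interpolating the computed values at a vertex of $Q$ and its $n$ adjacent vertices. If $\tilde A$ is invertible, $p'=\tilde A^{-1}(y)$ lies in $3Q$ and $m+h_m\le T$, queue the cubes of level $m+h_m$ that meet $\overline{\mathbb B}(p',\theta s)$.

On a passing cube, $|G-y|\le((K+1)\sqrt n+2)s$. So the output is an $\varepsilon$-solution, and all passing cubes lie in a fixed bounded set. Each passing cube queues a bounded number of cubes, so it suffices to count the passing ones.

*Continuation.* Let $G^m$ be the piecewise multilinear interpolant of $G$ on the grid of level $m$. For $t\in[m,m+1]$ put

$$H(\cdot,t)=(m+1-t)G^m+(t-m)G^{m+1}.$$

Suppose that $m_1\le T$, that $A$ is an invertible affine map, and that

$$p\mapsto A^{-1}\big(y-H(p,t)+A(p)\big) \tag{16}$$

sends a closed ball $B$ into itself for all $t\in[m_1,T+1]$. We claim that, once all cubes of level $m_1$ meeting $B$ have been queued, the algorithm treats only cubes of level at least $m_1$ and stops in step 2.

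Browder's theorem gives a connected set of solutions of $H=y$ in $B\times[m_1,T+1]$ that meets both ends. Consider the cubes $Q\in\mathcal D_m$, $m_1\le m\le T$, for which $Q\times[m,m+1]$ meets this set. Each of them passes when treated, because on that box $H$ is a convex combination of the values of $G$ at the vertices used in step 1.

This family is connected under the adjacency of step 3. It contains a queued cube and a cube of level $T$. Hence, until the algorithm stops, some member is queued and untreated. Only finitely many cubes can ever be queued, so the claim follows.

Interpolation reproduces affine maps. The claim therefore applies with $A=I$, $B=\overline{\mathbb B}(0,\rho)$ and $m_1=0$, so the algorithm always succeeds.

*Good cubes.* Fix a large constant $m_0$. Call $Q\in\mathcal D_m$ *good* if

$$m_0\le m\le T-h_T,\qquad\beta(Q)\le\theta^3,\qquad\|(DA_Q)^{-1}\|\le1/\theta.$$

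If $\beta(Q)\le\theta^3$ and $Q$ passes, then

$$\operatorname{dist}(y,A_Q(Q))\le3\theta^3s. \tag{17}$$

Suppose that a good cube passes. Then $\bar p=A_Q^{-1}(y)$ is within $3\theta^2s$ of $Q$. We have $|\tilde A-A_Q|\le C\theta^3s$ on $3Q$ and $\|D\tilde A-DA_Q\|\le C\theta^3$. For $m_0$ large, $\tilde A$ is therefore invertible and $|p'-\bar p|\le C\theta^2s$. In particular, $p'\in3Q$ and

$$B:=\overline{\mathbb B}(\bar p,\theta^2s)\subset\overline{\mathbb B}(p',\theta s).$$

For $p\in B$ and $t\ge m+h_m$, the vector $H(p,t)-A_Q(p)$ is a convex combination of values of $G-A_Q$ on $3Q$. Its norm is thus at most $\theta^3s$, and (16) with $A=A_Q$ preserves $B$.

By step 4 and the claim, all cubes treated later have level at least $m+h_m$. Since $h_m\ge c\log T$ for $m\ge\sqrt T$, at most $CT/\log T$ good cubes pass.

*Other cubes.* Any cube passes only for $y$ in a set of measure at most $C|Q|$. We estimate the integral over $\Omega$ of the number of passing cubes that are not good.

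- Levels outside $[m_0,T-h_T]$ contribute at most $C\log T$.
- Cubes with $\beta(Q)>\theta^3$ contribute at most $C\theta_T^{-3\kappa}\le C\sqrt T$, by Lemma 3.2.
- For the remaining cubes, $A_Q(Q)$ lies within $C\theta s$ of a hyperplane. By (17), such a cube passes on a set of measure at most $C\theta|Q|$. These cubes contribute at most $C\sum_{m\le T}\theta_m\le CT^{1-1/(6\kappa)}$.

All three terms are $o(T/\log T)$, which proves the bound for $J$.

*Linearizations.* A noninitial cube of level $m$ is queued by a passing cube of side at most $s/\theta$, and lies within $Cs/\theta$ of it. So a point stored while treating it has residual at most $Cs/\theta$. The same bound is clear for the initial cubes. The distance $r$ from this point to the earlier stored points satisfies $Kr^2>\theta^3s$, and hence $r\ge\varepsilon$.

If $r^2\ge s/\theta$, the residual is at most $Cr^2$. Otherwise $m+1\le C\log_2(2+1/r)$, and the residual is at most $C\theta^{-4}r^2\le C(m+1)r^2$. In both cases (11) holds. Proposition 2.3(b) and Theorem 4.1 finish the proof. $\square$

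## 6. Optimality of the estimates

In this section algorithms may be randomized, but must be correct on every input of the class considered. Averages are taken over $y\in\Omega$ and over the randomization, and $\varepsilon$ is sufficiently small.

**Theorem 6.1.** *Let $n\ge1$.*

*(a) Let $\nu$ be odd. Consider an algorithm that computes $\varepsilon$-lists on $\mathcal C(n,6\nu)$, knows $F$ completely, and accesses $f$ by evaluating $(f,Df)$. On some instance with $\#S(y)=\nu$ for all $y\in\Omega$, it makes on average at least $\nu\log_2\log_2(1/\varepsilon)-C(\nu)$ evaluations.*

*(b) Consider an algorithm that finds $\varepsilon$-solutions on $\mathcal C(n,K)$ and accesses $F$ only through its resolvent. On some instance with $f=0$, it makes on average at least $c\log(1/\varepsilon)/\log\log(1/\varepsilon)$ resolvent evaluations, where $c>0$ is absolute.*

Both parts follow from one scalar lemma. Fix a smooth $\varphi\ge0$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\varphi(\cdot-i)=1$. Take positive numbers $s_k,b_k$, $1\le k\le\ell$, with $s_{k+1}\le b_k$ and $\sum_kb_k/s_k\le c_0$, where $c_0$ is a small absolute constant. Set

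$$\vartheta(p)=\sum_{k=1}^\ell b_k\sum_i\zeta_{k,i}\,\varphi(p/s_k-i),$$

where the $\zeta_{k,i}$ are independent and uniform on $[-1,1]$. For $c_0$ small, every partial sum in $k$ has derivative bounded by $1/4$ in absolute value.

**Lemma 6.2.** *Fix $w\in\mathbb R$. Suppose that an algorithm queries $(\vartheta,\vartheta')$ and always returns a point within $s_\ell$ of the root of $p+\vartheta(p)=w$. Then the expected number of its queries in $[w-3s_1,w+3s_1]$ is at least $\sum_{k<\ell}(1-15s_{k+1}/b_k)$.*

**Proof.** Let $p_k$ be the root obtained by keeping only the levels less than $k$, and put $I_k=[p_k-3s_k,p_k+3s_k]$. Then $p_1=w$ and $|p_{k+1}-p_k|\le2b_k$. Hence the intervals are nested, and the output lies in $I_\ell$. Treat the output as a last query.

Fix $k<\ell$. Choose $i$, depending only on the levels less than $k$, with $\varphi(p_k/s_k-i)\ge1/2$. Condition on all randomness except $\zeta_{k,i}$. The corresponding term of $\vartheta$ is supported in $I_k$, so the position of the first query in $I_k$ is now fixed.

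For $c_0$ small, we have $\varphi(p_{k+1}/s_k-i)\ge1/4$. Thus $p_{k+1}$ is a monotone function of $\zeta_{k,i}$ whose derivative has absolute value at least $b_k/5$. The first query in $I_k$ therefore belongs to $I_{k+1}$ with probability at most $15s_{k+1}/b_k$.

Otherwise this query lies in $I_k\setminus I_{k+1}$. These sets are disjoint and do not contain the output. Summing over $k$ gives the result. $\square$

**Proof of Theorem 6.1.** We describe the first coordinate. In the others, take $f_i=0$ and $F_i(x)=2x_i+N_{[-1,1]}(x_i)$. It suffices to prove each bound for every fixed $y$, in expectation over $\vartheta$. Fubini's theorem then provides one instance.

(a) Let $g:[-1,1]\to[-3,3]$ be the zigzag from $-3$ to $3$ with $\nu$ equal linear pieces of slopes $\pm3\nu$. Put

$$F(x)=g(x)+3\nu x+N_{[-1,1]}(x),\qquad f(x)=3\nu(\vartheta(x)-x),$$

with

$$s_1=\frac1{10\nu},\qquad b_k=c_02^{-k}s_k^2,\qquad s_{k+1}=\frac{2^{-k}b_k}{15}.$$

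For $c_0$ small we have $|\vartheta''|\le1$ and $3\nu|\vartheta|<1$. So the instance belongs to $\mathcal C(n,6\nu)$ and has exactly one solution in each piece.

On each piece, (1) reads $x\pm\vartheta(x)=w$, with $w$ in the middle third of the piece. The $\nu$ intervals of Lemma 6.2 are disjoint, and $-\vartheta$ has the same law as $\vartheta$. An $\varepsilon$-list has an entry in each interval, and any such entry is within $\varepsilon$ of the root.

The recursion gives $\log_2(1/s_k)\le C(\nu)2^k$. We may thus take $\ell\ge\log_2\log_2(1/\varepsilon)-C(\nu)$ with $s_\ell\ge\varepsilon$. Lemma 6.2 gives at least $\ell-2$ expected queries in each interval.

(b) Let $J(p)$ be the projection of $(p-3\vartheta(p))/4$ onto $[-1,1]$. It is nondecreasing and $1/2$-Lipschitz, so it is the resolvent of a maximal monotone $F$ with domain $[-1,1]$. With $T=\log_2(1/\varepsilon)$, take

$$s_1=1,\qquad b_k=c_0s_k/T,\qquad s_{k+1}=b_k/30.$$

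For $f=0$, the solution is $p^*-y$, where $p^*+\vartheta(p^*)=4y/3$. An $\varepsilon$-solution is of the form $x=Jp$ with $|p-Jp-y|\le\varepsilon$. Since $I-J$ has slope at least $1/2$, this gives $|x+y-p^*|\le3\varepsilon$.

We may take $cT/\log T\le\ell\le T$ with $s_\ell\ge3\varepsilon$. Lemma 6.2 gives at least $(\ell-1)/2$ expected queries. $\square$

The next statement shows that the dimension of the graph cannot be increased by any amount.

**Proposition 6.3.** *Let $X=[-1,1]^m$, $\Omega=[-1,1]^n$ and $0<\sigma\le m$. Consider the pairs $(f,F)$ such that $\|f\|_{C^2}\le1$ and $\mathrm{Gr}(F)$ is compact and covered by $Vr^{-n-\sigma}$ sets of diameter less than $r$, for each $r\le1$. Let $V$ be a sufficiently large constant, and let $F$ be known to the algorithm. The task is to return an $\varepsilon$-solution whenever a solution exists. The optimal average number of evaluations of $(f,Df)$, for the worst pair in this class, has order $\varepsilon^{-\sigma/2}$. Scheme (3) attains this order.*

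**Proof.** Run (3) with steps of length at least $\sqrt{\varepsilon/(2L)}$, and return any point of the final set. By (12) this solves the task. Steps of length greater than $1$ are bounded in number.

For $r\le1$, consider the iterates with $r\le r_j\le2r$. They are $r$-separated and have residual at most $Cr$. They therefore correspond to distinct sets in the cover of the graph at scale $r$. A given set can occur only for $y$ in a ball of radius $Cr$. So the average number of these iterates is at most $Cr^{-\sigma}$. Summing over dyadic $r$ gives the upper bound.

For the lower bound, put $\rho=C\sqrt\varepsilon$. Choose a $2\rho$-separated set $Z$ of at least $c\rho^{-\sigma}$ points in a standard self-similar subset of $X$ of dimension $\sigma$. Let $F$ be empty outside $Z$, and for $x\in Z$ put

$$F(x)=\{z\in[-2,2]^n:z_1\in[0,\varepsilon]+10\varepsilon\mathbb Z\}.$$

Choose $x^*\in Z$ uniformly at random. Let $f$ be a bump supported in $\mathbb B(x^*,\rho)$ with $f(x^*)=5\varepsilon e_1$ and $\|f\|_{C^2}\le1$.

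A fixed fraction of $\Omega$ satisfies $y_1\in[5\varepsilon,6\varepsilon]+10\varepsilon\mathbb Z$. For these $y$, the point $x^*$ is a solution and is the only $\varepsilon$-solution. Each evaluation tests at most one candidate, so finding $x^*$ takes at least $c\,\#Z$ evaluations on average. $\square$

**Remark 6.4.** The averaging over $y$ cannot be removed either. Take $F=N_{[-1,1]^n}$, $y=0$ and $f\equiv2\varepsilon(1,\dots,1)$. There is exactly one solution, and no interior point is an $\varepsilon$-solution. If an interior ball of radius $C\sqrt\varepsilon$ contains no evaluation, a bump supported in it creates a solution that the algorithm misses. So computing an $\varepsilon$-list requires at least $c\varepsilon^{-n/2}$ evaluations on this instance.

## 7. Concluding Remarks

For generalized equations with rectifiable graphs of the right dimension, keeping all past linearizations removes the need for a good starting point, a selection rule and metric regularity. On average over the right-hand side, all solutions cost one Newton sequence each plus a bounded overhead. Cases (b) and (c) of Proposition 2.3 give a global answer to the infinite dimensional question of [1], for problems whose Taylor remainder is controlled by a totally bounded distance.

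The estimates are sharp in $\varepsilon$, but their constants grow rapidly with $q$, and we have not tried to optimize them. The lower bounds of [13] indicate that exponential growth is unavoidable without further structure. It remains to determine the best dependence on $q$, and to treat problems without such compactness, for example contact with Coulomb friction [12].
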